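# A forest proof of the lifting theorem for induced cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Park gave a combinatorial procedure for lifting induced cover inequalities of the precedence-constrained knapsack problem. They proved that it is always valid and that it gives a maximum lifting when the induced cover is minimal. We give a short proof of this theorem with no added assumptions. The procedure builds a labelled forest, and the slack of the lifted inequality at a feasible point is one less than the number of trees in a subforest. The same forest shows that the greedy lifting order is optimal for any point satisfying the precedence constraints. For a minimal induced cover, it also decides when the lifted inequality defines a facet of the polytope restricted to the cover and its predecessors. This criterion corrects two statements of Park and Park.

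*Keywords:* Precedence constraints; Knapsack polytope; Induced cover; Sequential lifting; Spanning forest

## 1. Introduction

Let $N$ be a finite set with a strict partial order $\prec$, weights $a_i\geqslant 0$, profits $w_i$ and a capacity $b>0$. The precedence-constrained knapsack problem is

$$
\text{(PK)}\qquad \max\Big\{\sum_{i\in N}w_ix_i \;\Big|\; \sum_{i\in N}a_ix_i\leqslant b,\ \ x_i\geqslant x_j \text{ if } i\prec j,\ \ x\in\{0,1\}^N\Big\}.
$$

Boyd [2] studied its polytope, and Johnson et al. [6] treated a special case arising in clustering. Park and Park [10] introduced a procedure that lifts an induced cover inequality on the predecessors shared by several elements of the cover. Their main result [10, Theorem 4.3] says that the procedure is valid for every induced cover and gives a maximum lifting for a minimal one. Their proof reduces each lifting problem, splits it into subproblems, solves these by induction, and finishes with a second induction on the steps. Van de Leensel et al. [8] later obtained lifting coefficients from a supermodular function and interpreted them combinatorially. The reading of a coefficient as a drop in the number of components belongs to [8, 10]. Further work on lifting and separation appears in [1, 4].

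Our proof needs neither the subproblems nor supermodularity. We record each step of the procedure by adding edges to a forest, and then use the fact that vertices minus edges counts the trees of a forest. Validity holds because a nonempty forest has at least one tree. Maximality holds because an explicit feasible point leaves exactly one.

This count is classical. It underlies the Hunter–Worsley bound on the probability of a union [5, 12] and its extensions by Euler characteristics [9]. Related inequalities in integer programming include the tree inequalities of [6], the running intersection inequalities of [3], and the recent spanning-tree inequalities of [11], whose separation on a fixed support is a minimum spanning tree problem. Our contribution is to attach a forest to the procedure of [10] and to use the exact count to settle maximality and the facet question as well as validity.

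Sections 2 and 3 give the definitions, and Section 4 proves the lifting theorem. Section 5 characterizes the facet-defining cases for minimal induced covers and shows that Theorems 5.2 and 5.3 of [10] need an additional hypothesis. Section 6 treats the lifting order, and Section 7 concludes. No result of [10] is used.

## 2. Notations and definitions

A set $D\subseteq N$ is *closed* if $i\prec j\in D$ implies $i\in D$. It is *feasible* if it is closed and $a(D)=\sum_{i\in D}a_i\leqslant b$. The characteristic vectors $x^D$ of the feasible sets are the solutions of (PK). We write $T(A)$ for the smallest closed set containing $A$, and $T(i)$ for $T(\{i\})$. As in [10], we assume that every $T(i)$ is feasible; this is used only in Section 5.

Let $C$ be a set of pairwise incomparable elements. For $i\in T(C)\setminus C$, put

$$S_C(i)=\{c\in C\mid i\prec c\}.$$

Split $T(C)\setminus C$ into the set $R_1$ of elements with $|S_C(i)|=1$ and the set $R_2$ of elements with $|S_C(i)|\geqslant2$. Directly from this definition,

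$$R_2 \text{ is closed, and } R_2\subseteq T(C\setminus\{c\})\text{ for every } c\in C. \tag{1}$$

Let $G(C)$ be the digraph on $C\cup R_2$ with an arc $(i,j)$ whenever $i\prec j$, and let $\omega$ be its number of connected components. A *leaf* of a digraph is a node with no outgoing arc. A *tree* is a nonempty connected forest.

## 3. The induced cover inequalities

**Definition 3.1** ([10]). A set $C$ of pairwise incomparable elements is an *induced cover* (IC) if $a(T(C))>b$. It is a *minimal induced cover* (MIC) if, in addition, $T(C\setminus\{c\})$ is feasible for every $c\in C$.

No feasible set contains an IC, so $\sum_{c\in C}(1-x_c)\geqslant1$ is valid for (PK). To lift this inequality, number the elements of $R_2$ as $1,\dots,q$, fix their variables at 1, and release them in turn. Given coefficients $\gamma_1,\dots,\gamma_q$, put

$$g_k(x)=\sum_{c\in C}(1-x_c)-\sum_{i=1}^{k}\gamma_i(1-x_i),\qquad g=g_q .$$

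The *lifted inequality* is $g(x)\geqslant1$, that is,

$$\sum_{c\in C}x_c-\sum_{i\in R_2}\gamma_ix_i\leqslant |C|-1-\sum_{i\in R_2}\gamma_i. \tag{2}$$

Let $X_k$ be the set of solutions of (PK) with $x_k=0$ and $x_{k+1}=\dots=x_q=1$. The lifting is *maximum* if $\gamma_k=\min_{x\in X_k}g_{k-1}(x)-1$ for every $k$. Since $g=g_{k-1}-\gamma_k$ on $X_k$, this says

$$\min_{x\in X_k}g(x)=1\qquad(k=1,\dots,q). \tag{3}$$

## 4. Lifting procedure

Fix an IC $C$. The procedure of Park and Park is the following.

**Procedure A.** Start with $H_0=G(C)$. For $k=1,2,\dots$, as long as $H_{k-1}$ has an arc:

1. Choose a non-leaf whose out-neighbours are all leaves, and call it $k$.
2. Let $\gamma_k$ be the number of these out-neighbours minus one.
3. Contract $k$ and its out-neighbours into one node, discarding loops and repeated arcs. The result is $H_k$.

Each contracted node is a leaf. So the leaves of $H_k$, viewed as sets, partition $C\cup\{1,\dots,k\}$, and the non-leaves are the remaining elements of $R_2$. The possible orders $1,\dots,q$ are therefore those in which every element of $R_2$ comes after its successors in $R_2$. We call these orders *admissible*.

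Step $i$ puts $i$ and all of $S_C(i)$ into one leaf. It follows that each of the $\gamma_k+1$ leaves merged at step $k$ meets $S_C(k)$. Indeed, such a leaf contains a successor $i$ of $k$. Either $i\in C$, or the leaf also contains the nonempty set $S_C(i)\subseteq S_C(k)$.

We record the procedure in a graph on $C$, starting from the edgeless graph $F_0$:

> At step $k$, pick an element of $S_C(k)$ from each of the $\gamma_k+1$ merged leaves. Join these elements by a path and give its edges the label $k$. Call the new graph $F_k$.

The components of $F_k$ merge exactly as the leaves do, so they are the intersections of the leaves of $H_k$ with $C$. Each path joins distinct components, so $F_k$ is a forest. Put $F=F_q$. By construction:

- **(a)** Exactly $\gamma_k$ edges of $F$ have label $k$, and their ends lie in $S_C(k)$.
- **(b)** If $i\leqslant k$, then $S_C(i)$ lies in a single tree of $F_k$.

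For a closed set $D$, let $F-D$ consist of the vertices of $F$ that are not in $D$ and the edges of $F$ whose labels are not in $D$.

**Lemma 4.1.** *For every closed set $D$, $F-D$ is a forest with exactly $g(x^D)$ trees.*

**Proof.** By (a), the label of an edge precedes both of its ends. If an end lies in $D$, then so does the label. Hence every edge of $F-D$ has both ends in $F-D$, and $F-D$ is a subforest of $F$. It has $|C\setminus D|$ vertices and $\sum_{k\in R_2\setminus D}\gamma_k$ edges. The difference is $g(x^D)$. $\square$

**Theorem 4.2** (Park and Park [10, Theorem 4.3]). *For every IC and every run of Procedure A, inequality (2) is valid for (PK). For an MIC, the lifting is maximum.*

**Proof.** A feasible set $D$ misses some element of $C$. So $F-D$ has at least one tree, and $g(x^D)\geqslant1$.

Now let $C$ be an MIC and fix $k$. Let $K$ be the vertex set of the tree of $F_k$ that contains $S_C(k)$, and put

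$$D_k=T(C\setminus K)\cup\{k+1,\dots,q\}.$$

This set is closed, by (1) and admissibility. By (1) it lies in $T(C\setminus\{c\})$ for any $c\in K$, so it is feasible.

The elements of $C$ outside $D_k$ are those of $K$. A label $i$ is outside $D_k$ exactly when $i\leqslant k$ and $S_C(i)\subseteq K$. In particular $k\notin D_k$, so $x^{D_k}\in X_k$. By (a) and (b), the edges with these labels are exactly the edges of $F_k$ inside $K$. Thus $F-D_k$ is a single tree and $g(x^{D_k})=1$. Together with validity, this gives (3). $\square$

Contraction preserves connected components, and $H_q$ has no arc. So $F$ has $\omega$ trees, whose vertex sets $C_1,\dots,C_\omega$ are the intersections of $C$ with the components of $G(C)$. Hence $\sum_k\gamma_k=|C|-\omega$, and the right-hand side of (2) is $\omega-1$ for every admissible order.

## 5. Properties of the lifted inequality

In this section $C$ is an MIC, and

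$$P(C)=\operatorname{conv}\{x^D\mid D\subseteq T(C)\text{ is feasible}\}\subseteq\mathbb R^{T(C)}.$$

The sets $\emptyset$ and $T(i)$, $i\in T(C)$, give affinely independent points, so $P(C)$ is full-dimensional. Call a closed set $D\subseteq T(C)$ *tight* if $F-D$ is a tree. By Lemma 4.1, the face defined by (2) is the convex hull of the vectors of the feasible tight sets.

For $j\in R_1$, let $c(j)$ be its only successor in $C$. Consider the tight sets, feasible or not, that contain $j$ and omit $c(j)$. One of them is $T(C)\setminus\{c(j)\}$. If $D$ and $D'$ are two of them, then $F-(D\cap D')$ is the union of two subtrees of $F$ through $c(j)$, and so is a tree. The family therefore has a least member, which we denote by $E_j$.

**Theorem 5.1.** *For an MIC $C$, inequality (2) defines a facet of $P(C)$ if and only if $a(E_j)\leqslant b$ for every $j\in R_1$.*

**Proof.** Suppose $a(E_j)>b$. Then every feasible tight set satisfies $x_j=x_{c(j)}$. This hyperplane differs from $g(x)=1$, because $g$ does not involve $x_j$. So the face is not a facet.

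Conversely, suppose every $E_j$ is feasible. Let $\sum_{i\in T(C)}\pi_i(1-x_i)=\pi_0$ be an equation that holds on the face. After subtracting $\pi_0$ times the equation $g(x)=1$, we may assume $\pi_0=0$. We show that $\pi=0$, which proves that the face is a facet.

Let $j\in R_1$. All successors of $j$ in $E_j$ lie in $R_1$, by (1) and because $c(j)\notin E_j$. If there were any, deleting a maximal one would preserve closedness and leave $F-E_j$ unchanged, contradicting the choice of $E_j$. So $E_j\setminus\{j\}$ is closed. Both $E_j$ and $E_j\setminus\{j\}$ are then feasible and tight, and $\pi_j=0$.

For $c\in C$, the set $T(C\setminus\{c\})$ is feasible. It omits only $c$ and elements of $R_1$, so it is tight and $\pi_c=0$.

Finally, the feasible tight set $D_k$ of Theorem 4.2 omits $k$, and otherwise omits only elements of $C\cup R_1\cup\{1,\dots,k-1\}$. Taking $k=1,\dots,q$ in turn gives $\pi_k=0$. $\square$

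The set $E_j$ is easy to compute. Start with $D=T(j)$. While $F-D$ is disconnected, let $K$ be the vertex set of its tree through $c(j)$, and add $T(C\setminus K)$ to $D$. The inclusion $D\subseteq E_j$ is preserved, since the tree $F-E_j$ has all its vertices in $K$. Each round adds an element of $C$, so the process reaches $E_j$ within $|C|$ rounds.

**Corollary 5.2.** *Let $C$ be an MIC, and suppose that no $k\in R_2$ with $\gamma_k>0$ precedes an element of $R_1$. Then (2) defines a facet of $P(C)$ if and only if*

$$a(T(C\setminus C_s))+a(T(j))\leqslant b\qquad\text{whenever } j\in R_1 \text{ and } c(j)\in C_s. \tag{4}$$

*Under the same hypothesis, (2) always defines a facet when $G(C)$ is connected.*

**Proof.** Let $c(j)\in C_s$ and $D=T(C\setminus C_s)\cup T(j)$. This union is disjoint by (b). The tree $F-E_j$ has its vertices in $C_s$, so $D\subseteq E_j$. The label of an edge inside $C_s$ is outside $T(C\setminus C_s)$ by (b), and outside $T(j)$ by the hypothesis. Hence $F-D$ is the whole tree on $C_s$, and $E_j=D$. Now apply Theorem 5.1. When $\omega=1$, condition (4) reads $a(T(j))\leqslant b$, which holds by assumption. $\square$

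The hypothesis holds, for instance, when $T(C)$ contains no chain of three elements. Theorems 5.2 and 5.3 of [10] state the conclusions of Corollary 5.2 without it. In that generality both fail.

**Example 5.3.** Let $N=\{r,j,u,v\}$ with $r\prec j\prec u$ and $r\prec v$. Take $a_r=a_j=a_u=1$, $a_v=2$ and $b=3$. Then $C=\{u,v\}$ is an MIC, $G(C)$ is connected, and (2) is

$$x_u+x_v-x_r\leqslant0 .$$

The feasible sets are $\emptyset$, $\{r\}$, $\{r,j\}$, $\{r,j,u\}$ and $\{r,v\}$. Only three of them are tight, while $\dim P(C)=4$, so the inequality does not define a facet. The argument in [10] treats $T(j)=\{r,j\}$ as tight, but this set has slack 1.

For the disconnected case, add an isolated element $z$ with $a_z=2$, and take $b=5$ and $C=\{u,v,z\}$. This is an MIC, and (4) holds because $2+2\leqslant5$. However, $E_j=\{r,j,v,z\}$ has weight 6, so again (2) does not define a facet.

## 6. Choice of lifting order

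Let $C$ be an IC, and let $x^*$ satisfy $x_i^*\geqslant x_j^*$ whenever $i\prec j$. A *greedy order* lists $R_2$ by nondecreasing $x^*_k$, with successors first in case of ties. Such an order is admissible.

We use Kruskal's theorem [7] in the following form. Scan the edges of a weighted multigraph in nondecreasing order of weight, and keep each edge that closes no cycle with those already kept. The result has minimum weight among all maximal forests.

**Theorem 6.1** (Park and Park [10, Theorem 6.5]). *For such $C$ and $x^*$, a greedy order maximizes the violation of (2) at $x^*$ among all admissible orders.*

**Proof.** The right-hand side of (2) does not depend on the order, so we must minimize $\sum_k\gamma_kx_k^*$. Form a multigraph $M$ on $C$ with an edge $uv$ of label $k$ and weight $x_k^*$ for each $k\in R_2$ and each pair of distinct $u,v\in S_C(k)$. By (a) and (b), every admissible order gives a maximal forest $F$ of $M$, of weight $\sum_k\gamma_kx_k^*$.

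For a greedy order, scan the edges of $M$ by label, taking those of $F$ first within each label. The weights are nondecreasing. The edges of $F$ are kept, and by (b) every other edge closes a cycle. So $F$ has minimum weight. $\square$

## 7. Concluding remarks

The proof of Theorem 4.2 uses the knapsack constraint only through two facts. Validity needs that no feasible set contains $C$. Maximality needs that every closed subset of each $T(C\setminus\{c\})$ is feasible. The proof therefore applies to any family of closed sets with these properties, which covers the extension to independence systems suggested in [10]. We have not considered lifting on the variables outside $T(C)$, and the facet results of Section 5 concern $P(C)$ only.
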